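# A SHORT PROOF OF THE ERROR ESTIMATE FOR AN APPROXIMATE-ITERATIVE METHOD OF GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhuzhunashvili and Tvalodze minimize a function with $L$-Lipschitz gradient by following its gradient flow up to a time $T$. They compute the flow by Picard iteration on subintervals of length $\Delta T$, replacing the integrand by a polygon. We derive their estimate of the method error from one defect bound and the usual Picard induction. The gradient and its first two derivatives are assumed bounded on a convex set containing the trajectory and the computed points. We obtain a bound valid for all $T$ and $\Delta T$, which implies theirs when $L\Delta T\le 1$ and $LT\ge\ln 2$. Their choice of parameters satisfies both conditions, and the estimate is false if either is simply omitted. We also reprove their convergence rate for the flow under their two-sided power bounds on the gradient.

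**Key words.** Gradient flow, singular minimization, Picard iteration, trapezoidal rule, defect, error estimate.

**AMS(MOS) subject classifications.** 65K05, 65L70, 65R20

## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable, with a unique minimum point $x_*$, and let

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad x,y\in R^n. \tag{1}$$

Put $F=-\nabla f$. The trajectory of steepest descent from $x_0\ne x_*$ is the solution of

$$x(t)=x_0+\int_0^tF(x(\tau))\,d\tau,\qquad t\ge0. \tag{2}$$

Zhuzhunashvili and Tvalodze [12] solve (2) on $[0,T]$ by successive approximations combined with interpolation. For methods of this kind see also [2–5,7,10,11].

We take as the main theorem of [12] its basic result on the algorithm, Theorem 2, which bounds the error of the method. For the proof, [12] refers to analogous arguments in the reports [7,11]. Section 3 gives a complete proof. The idea is to regard each computed iterate as a quadratic spline. These splines satisfy the exact Picard recursion up to a uniformly small defect, so they can be compared directly with $x(t)$.

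Section 2 treats the other principal result of [12], the rate of convergence of (2), and is independent of the rest. Our Theorems 1 and 2 correspond to those of [12]. Section 4 discusses two conditions that are supplied by the context of Theorem 2 in [12] but missing from its printed statement. Inherent and round-off errors are not considered.

## 2. Rate of Convergence of the Continuous Descent

In this section only, assume that for some $\alpha>1$ and $m,M>0$

$$m\|x-x_*\|^\alpha\le\|\nabla f(x)\|\le M\|x-x_*\|^\alpha \quad\text{on } S=\{x: f(x)\le f(x_0)\}. \tag{3}$$

These are conditions (A1) and (A2) of [12]. Write $\varphi(t)=f(x(t))-f(x_*)$.

**Theorem 1.** *Under (1) and (3), for all $t>0$,*

$$\varphi(t)\le\Big[\varphi(0)^{\frac{1-\alpha}{1+\alpha}}+\frac{\alpha-1}{\alpha+1}\rho t\Big]^{\frac{1+\alpha}{1-\alpha}},\qquad \rho=m^2\Big(\frac{\alpha+1}{M}\Big)^{\frac{2\alpha}{\alpha+1}}. \tag{4}$$

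*Proof.* Since $\varphi'=-\|\nabla f(x)\|^2$, the trajectory stays in $S$, and we may suppose that $\varphi>0$ on $[0,t]$. Define $r>0$ by $\varphi=Mr^{\alpha+1}/(\alpha+1)$.

Move from $x_*$ straight towards $x(\tau)$ until $f$ first takes the value $f(x(\tau))$, say at distance $\sigma$. This segment lies in $S$, so $\varphi(\tau)\le\int_0^\sigma Mu^\alpha du$. Hence $r(\tau)\le\sigma\le\|x(\tau)-x_*\|$, and

$$Mr^\alpha r'=\varphi'\le-m^2r^{2\alpha},\qquad\text{that is,}\qquad (r^{1-\alpha})'\ge(\alpha-1)m^2/M .$$

Integrating over $[0,t]$ and expressing $r$ through $\varphi$ gives (4). □

## 3. The Algorithm and Its Error

Let $R,K,N$ be positive integers, $\Delta T=T/R$, and $h=\Delta T/K$ (the step $\Delta t$ of [12]). The nodes $t_j^k=k\Delta T+jh$, $0\le j\le K$, divide the interval $I_k=[k\Delta T,(k+1)\Delta T]$, $0\le k<R$, into cells. For a function $u$ on $I_k$, let $Pu$ be the polygon interpolating it at these nodes. Starting from $a_0=x_0$, define on $I_k$

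$$\begin{aligned}
&y^{k,0}(t)=a_k,\qquad y^{k,\nu+1}(t)=a_k+\int_{k\Delta T}^tP[F(y^{k,\nu})]\,d\tau,\quad 0\le\nu\le N,\\
&\widetilde x=Py^{k,N},\qquad a_{k+1}=a_k+\int_{I_k}P[F(\widetilde x)]\,d\tau=y^{k,N+1}((k+1)\Delta T).
\end{aligned}\tag{5}$$

Only nodal values need to be computed, and for them the integrals are trapezoidal sums.

This is scheme (16) of [12], with $\widetilde x_j^{k,\nu}=y^{k,\nu}(t_j^k)$. We read the polygon $\psi$ of [12] as the polygon in $\tau$ through the nodal values of $\nabla f$. (With a step function as integrand, $K=1$ would give Euler's method for every $N$, and no second-order estimate could hold.) We also start the indices at zero and correct the order of the two interpolation weights printed in [12]. At a common endpoint of two intervals $I_k$ the function $\widetilde x$ has two values, and our estimates hold for both. Remark 3 covers the continuous variant.

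Let $\Omega$ be a convex set containing $x([0,T])$ and the computed points $y^{k,\nu}(t_j^k)$, $\nu\le N$. This is how we understand the domain over which the constants of [12] are taken. Assume that

$$L_i=\sup_{z\in\Omega,\ \|\xi\|=1}\Big\|\frac{d^i}{dt^i}\nabla f(z+t\xi)\Big|_{t=0}\Big\|,\qquad i=0,1,2,$$

exist and are finite. Denote by $\|x''\|$ the essential supremum of $\|x''(t)\|$ on $[0,T]$. Since $x'=F(x)$, condition (1) gives $\|x''\|\le LL_0$.

We use the standard bound for linear interpolation: if $u'$ is $A$-Lipschitz on a cell $[a,b]$, then on this cell

$$\|u-Pu\|\le Ah^2/8. \tag{6}$$

Indeed, for each unit vector $\xi$ the function $(u-Pu,\xi)-\frac A2(t-a)(b-t)$ is convex and vanishes at $a$ and $b$.

**Lemma 1.** *Every iterate $y=y^{k,\nu}$, $0\le\nu\le N$, satisfies*

$$\|P[F(y)]-F(y)\|\le\eta:=(L_2L_0^2+L^2L_0)\,h^2/8\quad\text{on } I_k .$$

*Proof.* The derivative of any iterate is zero or a polygon whose vertices are values of $F$ on $\Omega$. So every iterate has speed at most $L_0$. By (1), applied to the preceding iterate if $\nu\ge1$, neighbouring vertices of $y'$ differ by at most $LL_0h$. Thus $\|y''\|\le LL_0$ on each cell.

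On each cell the polygon $p=Py$ moves uniformly along a segment in $\Omega$ with speed at most $L_0$, so $\|(F(p))''\|\le L_2L_0^2$. Since $y$ and $p$ agree at the nodes, two applications of (6) give

$$\|P[F(y)]-F(y)\|\le\|P[F(p)]-F(p)\|+L\|p-y\|\le\eta.\qquad\square$$

**Theorem 2.** *Let (1) hold, and let $\Omega$ and $L_i$ be as above.*

*(a) For all $T,R,K,N$, the error of method (5) satisfies*

$$\max_{[0,T]}\|x-\widetilde x\|\le\theta Te^{LT}+\frac{\|x''\|}{8}h^2,\qquad \theta:=\eta+\frac{L_0(L\Delta T)^N}{(N+1)!}. \tag{7}$$

*The method uses at most $R(NK+1)\le(K+2)^2NR/2$ evaluations of $\nabla f$.*

*(b) If, as in the setting of [12], $L\le L_1$, $L\Delta T\le1$ and $LT\ge\ln2$, then*

$$\begin{aligned}
\max_{[0,T]}\|x-\widetilde x\|&\le e^{LT}\Big[\frac{3L_0T}{2N!}+\frac{dT}4h^2+\frac{\|x''\|}{16}h^2\Big]\\
&\le e^{LT}\Big[\frac{3L_0T}{2N!}+\frac{dT}4h^2+\frac{\sqrt n}{16}\big(3L_1+L_0L_1+(L_1^2+L_2)\Delta T\big)h^2\Big],
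\end{aligned}\tag{8}$$

*where*

$$d=L_2+L_2L_0^2+3L_1^2+2L_0L_2+L_0L_1^2+(2L_0L_1L_2+L_1^3+3L_1L_2)\Delta T+L_1^2L_2(\Delta T)^2 .$$

*Proof.* (a) For $t=k\Delta T+s\in I_k$ put $e_\nu(s)=\|x(t)-y^{k,\nu}(t)\|$, and let $\varepsilon_k=\|x(k\Delta T)-a_k\|$. Subtracting (5) from (2) and using Lemma 1 and (1), we get

$$e_0(s)\le\varepsilon_k+L_0s,\qquad e_{\nu+1}(s)\le\varepsilon_k+\eta s+L\int_0^se_\nu(\sigma)\,d\sigma . \tag{9}$$

Since $L\int_0^s(\varepsilon_k+\eta\sigma)e^{L\sigma}d\sigma\le(\varepsilon_k+\eta s)(e^{Ls}-1)$, induction on $\nu$ yields

$$e_\nu(s)\le(\varepsilon_k+\eta s)e^{Ls}+L_0s\,\frac{(Ls)^\nu}{(\nu+1)!},\qquad 0\le\nu\le N+1 .$$

For $\nu=N$ and $\nu=N+1$ the last term is at most $(\theta-\eta)se^{Ls}$, because $s\le\Delta T$ and $\max(1,Ls)\le e^{Ls}$. Thus

$$e_N(s),\ e_{N+1}(s)\le(\varepsilon_k+\theta s)e^{Ls}. \tag{10}$$

As $\varepsilon_0=0$ and $\varepsilon_{k+1}=e_{N+1}(\Delta T)$, induction on $k$ shows that the right side of (10) is at most $\theta te^{Lt}$. Finally,

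$$x-\widetilde x=P(x-y^{k,N})+(x-Px).$$

The operator $P$ does not increase the maximum norm, and (6) bounds the second term. This proves (7).

On $I_k$ the gradient is evaluated at $a_k$ and at $K$ further points for each $\nu=1,\dots,N$, which gives the count.

(b) We have $L\Delta T\le1$ and $L_2L_0^2+L^2L_0\le d$, so

$$2\theta\le\frac{L_0}{N!}+\frac d4h^2. \tag{11}$$

Also $1/8\le e^{LT}/16$. Hence (7) implies the first inequality in (8). The second follows from $\|x''\|\le L_0L_1$. □

## 4. The Connection with the Original Statement

Estimate (8) is estimate (17) of [12]. The remarks below are not used in its proof.

**Remark 1.** *The conditions of part (b) hold in the setting of [12].* The inequality $L\le L_1$ is part of the statement of Theorem 2 there. The bound $L\Delta T\le\frac12$ is stated as a property of the scheme just before formula (22) of [12].

The final time is prescribed in [12, (10), (11)] as $T=C^2/(\mu\delta_1^2)$. Here $C\ge\|x_0-x_*\|$, the number $\delta_1>0$ is a lower bound for $\|\nabla f(x(t))\|$ on $[0,T)$, and $\mu\|\nabla f(x)\|^2\le(\nabla f(x),x-x_*)$ whenever $f(x)\le f(x_0)$. Therefore

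$$\mu\delta_1^2\le(\nabla f(x_0),x_0-x_*)\le LC^2,$$

that is, $LT\ge1$.

One may also stop at any time $T$ at which the norm of the initially nonzero gradient has been halved. Indeed, $\|x''(t)\|\le L\|x'(t)\|$ almost everywhere, so $\|x'(T)\|\ge e^{-LT}\|x'(0)\|$, and then $LT\ge\ln2$.

**Remark 2.** *Neither $LT\ge\ln2$ nor $L\Delta T\le1$ can simply be omitted.* Take $n=1$, $f(x)=\frac12(x-1)^2$, $x_0=0$, $R=1$ and $\Omega=[-7,9]$. Then $x(t)=1-e^{-t}$, $L=L_1=\|x''\|=1$, $L_0=8$ and $L_2=0$.

First let $T$ be small, $K=1$ and $N\to\infty$. The recursion $y^{0,\nu+1}(T)=T-\frac T2y^{0,\nu}(T)$ gives $\widetilde x(T/2)\to T/(2+T)$. The error at $T/2$ therefore tends to $T^2/8+O(T^3)$, whereas the first bound in (8) tends to $T^2/16+O(T^3)$.

Next let $T=2$, fix $N$, and let $K\to\infty$. The iterates tend uniformly to the Taylor polynomials of $x(t)$, which stay within $e^2<8$ of the point $1$. By the Lagrange form of the remainder, the limiting error at $t=2$ is at least $e^{-2}2^{N+1}/(N+1)!$. Both bounds in (8) tend to $24e^2/N!$, which is smaller for large $N$.

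**Remark 3.** *For $L\Delta T\le\frac12$, part (b) also holds if $\widetilde x$ is made continuous.* Replace the first vertex $a_k$ of $\widetilde x$ on $I_k$ by $b_k=y^{k-1,N}(k\Delta T)$, with $b_0=x_0$, and keep the definition $a_{k+1}=a_k+\int_{I_k}P[F(\widetilde x)]\,d\tau$. Put $\gamma_k=\|a_k-b_k\|$. Then $a_{k+1}$ differs from $y^{k,N+1}((k+1)\Delta T)$ by at most $Lh\gamma_k/2\le\gamma_k/4$.

By Lemma 1, the norms $\|y^{k,\nu+1}-y^{k,\nu}\|$, $\nu\le N$, satisfy (9) with $0$ and $2\eta$ in place of $\varepsilon_k$ and $\eta$. So for $\nu=N$ they are at most $B=2\theta\Delta Te^{L\Delta T}$. Hence $\gamma_{k+1}\le B+\gamma_k/4$, which gives $\gamma_k\le2B$. Now (10) yields $\varepsilon_{k+1}\le(\varepsilon_k+2\theta\Delta T)e^{L\Delta T}$. Thus (7) holds with $2\theta$ in place of $\theta$, and by (11) this still implies (8).

## 5. Concluding Remarks

The ingredients of Section 3 are classical. Picard iteration with an interpolated integrand is the method of Dzyadyk [5]. Quadratic splines as a continuous form of the trapezoidal rule go back to Loscalzo and Talbot [9]. Estimation through the defect and the Picard induction are textbook devices [6, Chapter I]. What we add is their combination through Lemma 1, in which the interpolation error is measured along the computed iterates.

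A common approach estimates the iteration and the quadrature separately [3,10]. The closest recent result is [3, Theorems 1 and 2]. It requires a bound on the second derivatives of the integrands of all exact Picard iterates, and its quadrature term grows with the number of iterations. Scheme (16) of [12] likewise introduces two auxiliary families, the exact local solutions and the exact Picard iterates. Another approach uses recurrences for the nodal errors [4]. For the trapezoidal rule the natural recurrence has the growth factor $(1+Lh/2)/(1-Lh/2)>e^{Lh}$, so it does not directly give the factor $e^{LT}$ in (8).

The proof above needs neither auxiliary family and no recurrence over the nodes. The single inequality (9) carries the initial, iteration and quadrature errors together, and only two of the nine terms of $d$ are needed. We have not had access to the reports [7,11], so we cannot compare our proof with theirs line by line.

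For Theorem 1 the gain is modest. The argument is the familiar integration of a gradient inequality of Łojasiewicz type [8], and [12] credits a similar rate to Alber [1]. Compared with the proof in [12], ours dispenses with the comparison theorem for differential inequalities. It also uses (3) only on $S$, which need not contain the whole segment from $x_*$ to $x(t)$.

## REFERENCES

1. Ya. I. Alber. Local theorems of convergence of gradient methods in the Hilbert space, *USSR Computational Math. and Math. Physics*, (4): 829–838, 1973 (as cited in [12]).
2. A. M. Bica. Survey on the numerical methods for ODE's using the sequence of successive approximations, *RGMIA Research Report Collection*, 8(2005), N 1.
3. A. Bizzi, M. Marques, K. Da Costa, V. Balestro, T. Novello, J. M. Pereira, D. Yukimura. PaPi: Parallel Picard–Duhamel integration for fast neuro-spectral architectures, arXiv:2610.28591, 2026.
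4. M. F. Causley, D. C. Seal. On the convergence of spectral deferred correction methods, arXiv:1706.06245.
5. V. K. Dzyadyk. An approximation-iteration method of polynomial approximation for the solution of the Cauchy problem for ordinary differential equations, *USSR Computational Math. and Math. Physics*, 26(1986), N 2, 22–31.
6. E. Hairer, S. P. Nørsett, G. Wanner. Solving Ordinary Differential Equations I, 2nd ed., *Springer*, Berlin, 1993.
7. V. V. Ivanov, Y. G. Tvalodze, A. Sh. Zhuzhunashvili. On solving of Volterra's integral equations with pre-assigned accuracy, *Technical Report 1886, Muskhelishvili Institute of Computational Mathematics*, Tbilisi, 1989.
8. S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels, *In: Les Équations aux Dérivées Partielles, CNRS*, Paris, 1963, 87–89.
9. F. R. Loscalzo, T. D. Talbot. Spline function approximations for solutions of ordinary differential equations, *Bull. Amer. Math. Soc.*, 73(1967), 438–442.
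10. K. Maleknejad, P. Torabi, S. Sauter. Numerical solution of a non-linear Volterra integral equation, *Preprint, University of Zurich*, 2014.
11. A. Sh. Zhuzhunashvili, V. V. Ivanov, Y. G. Tvalodze. Estimates of the total absolute error of a numerical solution of Volterra integral equations of the second kind, *UCD/CCM Report 102, University of Colorado at Denver*, 1997.
12. A. Zhuzhunashvili, Y. Tvalodze. Numerical solution of some singular unconstrained minimization problems.
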